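# Ghosts That Cancel the Tail: Paley–Wiener Theorems for Tanh Networks with Bounded Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the equation $S[\gamma]=f$ for a continuous-width depth-two tanh network has a solution supported in a prescribed bounded set of hidden parameters. For one input, a nonzero ridgelet transform is never such a solution, so its tail must be cancelled exactly by a null element. We give necessary and sufficient conditions with sharp supports. A Gevrey solution of order $1<s<2$ exists in a window of slopes and centers exactly when three conditions hold: $f$ is a holomorphic Gevrey symbol off the poles of the available neurons, $\widehat f$ is holomorphic off the poles of their Fourier transforms, and finitely many moment relations are satisfied. The proof expands functions with gaps in both support and spectrum into derivatives of co-Poisson sums. We then characterize the functions represented by arbitrary finite measures on a box $|a|<A$, $|b|<B$. These functions form an algebra, and every finite tanh network of any depth with one input belongs to it for some box. In every dimension, the Gaussian $e^{-|x|^2}$ is representable if and only if $B>\pi/2$, however small $A$ is.

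## 1 Introduction

This section poses the support problem, gives the formal calculation behind its solution, and reviews earlier work.

### 1.1 Bounded Solutions and Scope

A continuous-width depth-two tanh network with one input is

$$
S[\gamma](x)=\int_{\mathbb R^2}\gamma(a,b)\tanh(ax-b)\,da\,db. \tag{1}
$$

We write $S[\mu]$ when the density is replaced by a finite complex measure. Sonoda, Ishikawa and Ikeda (2021) solved $S[\gamma]=f$ in a Hilbert space of parameter distributions. Every solution is a ridgelet transform $R[f;\rho]$ plus a null element, or *ghost*. In their numerical example the ridgelet spectra have unbounded support, and truncation to a box is the leading source of error.

No choice of $\rho$ avoids this. The Fourier transform of $R[f;\rho]$ in $b$ is $\widehat f(a\omega)\overline{\widehat\rho(\omega)}$. If $R[f;\rho]$ were nonzero and compactly supported, this would be a nonzero entire function of $\omega$ for some $a\neq0$. Both $\widehat f$ and $\widehat\rho$ would then be nonzero almost everywhere, so no slice with $a\ne0$ could vanish, a contradiction.

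The null space offers more freedom, which suggests the following question.

> For which $f$ can a ghost cancel the ridgelet spectrum outside a prescribed bounded set? That is, which functions are exactly networks with parameters in that set?

We answer it for two kinds of sets. A *window* confines the slope $a$ to an interval away from zero and the center $b/a$ to another interval. A *box* imposes only $|a|<A$ and $|b|<B$. All our networks are absolutely convergent integrals. Several inputs are treated in Section 7.

### 1.2 Pole Expression Method

The following calculation is formal. It is justified in the proof of Theorem 5.

> **Pole expression method.** Describe a neuron with $a>0$ by its center $u=b/a$ and the height $v=\pi/(2a)$ of its first pole. Let $\mathbb O$ denote the odd integers. With symmetric summation,
>
> $$\tanh\frac{\pi(x-u)}{2v}=\frac{2v}{\pi}\sum_{k\in\mathbb O}\frac1{x-u-ikv}. \tag{2}$$
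>
> Define $\nu$ by
>
> $$\gamma(a,b)\,da\,db=\frac{\nu(u,v)}{4v}\,du\,dv. \tag{3}$$
>
> Then $S[\gamma]=\mathcal C[Z\nu]$, where $Z$ acts in the second variable and
>
> $$\mathcal C[g](x)=\frac1{2\pi}\iint\frac{g(u,t)}{x-u-it}\,du\,dt,\qquad Z\phi(t)=\sum_{k\in\mathbb O}\frac1{|k|}\phi\Big(\frac tk\Big). \tag{4}$$
>
> A function holomorphic off the poles is a Cauchy integral $\mathcal C[g]$. One cannot simply solve $Z\nu=g$, because $Z$ is the Mellin multiplier $(1-2^{-z})\zeta(z)$, whose inverse destroys compact support.
>
> However, $\mathcal C$ annihilates $(\partial_u+i\partial_t)\eta$ when $\eta$ vanishes near the real axis. Hence $\partial_t$ can be traded for $i\partial_u$. It suffices to solve, for each $u$,
>
> $$g=\sum_{d\ge0}\partial_t^dZ\phi_d,\qquad\text{and to put}\qquad \nu=\sum_{d\ge0}(i\partial_u)^d\phi_d. \tag{5}$$

The difficulty is convergence. Each $\phi_d$ must stay in the window, and it must be small enough to survive $d$ differentiations in $u$.

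### 1.3 Related Work and Context

#### 1.3.1 Ridgelet Analysis and Bounded Weights

Ridgelet reconstruction is due to Murata (1996) and Candès (1998), and was extended to unbounded activations by Sonoda and Murata (2017). Networks with bounded weights remain dense on compact sets (Stinchcombe and White, 1990; Hornik, 1993), so approximation alone does not detect the support.

Li et al. (2023) use the tail of the ridgelet spectrum to bound the error of networks with bounded parameters from below. Attali (2026) derives approximation limits from the holomorphic extension of such networks. These works give obstructions, and we know of no converse. For a single slope, the substitution $x\mapsto e^{2ax}$ turns (1) into the classical Stieltjes transform (Widder, 1941).

#### 1.3.2 Poles and Range Theorems

Fefferman (1994) and Vlačić and Bölcskei (2021) identify finite networks from their complex singularities. In a continuous network the poles of different neurons merge, and we ask which singularities can be produced. Our moment relations are analogous to the range conditions of Helgason (1965) and Ludwig (1966) for the Radon transform.

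#### 1.3.3 Co-Poisson Sums

The operator $Z$ is an odd-integer version of the sums of Duffin and Weinberger (1991), which Burnol (2004) calls co-Poisson sums. Such sums produce functions that vanish near the origin together with their Fourier transforms, as in the Sonine spaces of de Branges (1964). Burnol showed that the co-Poisson subspace is cut out by vanishing conditions at the nontrivial zeros of $\zeta$. Theorem 4 shows that no obstruction of this kind remains in Gevrey classes once derivatives are allowed. Its iteration with shrinking norms follows the general pattern of Moser (1966).

### 1.4 Contributions and Organization

Section 2 proves the expansion (5) without reference to networks. Sections 3 and 4 specialize it to windows and boxes and contain the main results, Theorems 5 and 8. Section 5 computes sharp thresholds in examples. Sections 6 and 7 treat products, depth, and several inputs, and Section 8 states what remains open. Detailed proofs are in the appendix.

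## 2 Abstract Expansion in Co-Poisson Sums

This section solves the first equation of (5) on a single vertical line.

### 2.1 Support, Spectrum, and Moments

We use $\widehat g(y)=\int g(t)e^{-ity}dt$. A smooth function is *Gevrey of order $s$* if its derivatives of order $j$ are bounded by $C^{j+1}j!^s$. We write $G_c^s(U)$ for those with compact support in $U$. For $s>1$ these classes contain cutoff functions, and they are stable under products, derivatives, and analytic changes of variables (Rodino, 1993). **Throughout, $1<s<2$.**

For $V=[v_0,v_1]$ with $0<v_0<v_1$, put

$$
P_V=\bigcup_{k\in\mathbb O}kV,\qquad Q_V=\bigcup_{n\in\mathbb Z\setminus\{0\}}\frac{n\pi}{V},\qquad
\mathbb O_V=\{k\in\mathbb O:|k|v_1<(|k|+2)v_0\}.
$$

The finite set $\mathbb O_V$ indexes the intervals $kV$ that meet no other. Both $P_V$ and $Q_V$ have bounded complement.

**Definition 1 (Target space).** Let $\mathcal X(V)$ consist of the Schwartz functions $g$ such that

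1. $\operatorname{supp}g\subset P_V$ and $\operatorname{supp}\widehat g\subset Q_V$;
2. for every $j\ge0$, the map $k\mapsto\int_{kV}t^jg(t)\,dt$ agrees on $\mathbb O_V$ with a polynomial of degree at most $j$.

With $E=t\partial_t+\frac12$ and $h>0$, we measure size by

$$
\|g\|_h=\sum_{j\ge0}\frac{h^j}{j!^s}\|E^jg\|_{L^2}.
$$

Call a polynomial $\psi(v,X)=\sum_d\psi_d(v)X^d$ *admissible* if its coefficients are smooth and supported in $V$, and $\int\psi_0\,dv/v=0$. Set

$$
\mathcal Z\psi=\sum_d\partial_t^dZ[v^d\psi_d].
$$

**Lemma 2 (Fourier and moment formulas).** *If $\psi$ is admissible, then $\mathcal Z\psi\in\mathcal X(V)$ and*

$$
\widehat{\mathcal Z\psi}(y)=\frac{\pi}{|y|}\sum_{n\ne0}(-1)^n\,\psi\Big(\frac{n\pi}y,\,in\pi\Big), \tag{6}
$$

$$
\int_{kV}t^j\mathcal Z\psi\,dt=\sum_{d\le j}(-1)^d\frac{j!}{(j-d)!}\,k^{j-d}\int v^j\psi_d\,dv\qquad(k\in\mathbb O_V), \tag{7}
$$

$$
\|\mathcal Z\psi\|_h\le C\Big(\|\psi_0\|_h+\|E\psi_0\|_h+\sum_{d\ge1}\|(v^d\psi_d)^{(d)}\|_h\Big). \tag{8}
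$$

*For $d\ge1$ and smooth $\phi$ supported in $V$,*

$$
\int_0^\infty t^j\mathcal Z[\phi X^d]\,dt=
\begin{cases}0&\text{if }d>j+1\text{ or }\int v^j\phi\,dv=0,\\[2pt] \frac12(-1)^jj!\int v^j\phi\,dv&\text{if }d=j+1.\end{cases} \tag{9}
$$

*Proof.* See Appendix A.2. The formulas follow from Poisson summation and integration by parts. ∎

### 2.2 Approximate and Exact Solutions

We now prove a converse. Assume that $v_1/v_0$ is irrational, so that consecutive intervals of $P_V$ or $Q_V$ never meet in a single point. Fix $h_0>0$.

**Lemma 3 (Approximate solution).** *There are $\varepsilon>0$ and $M_0$ with the following property. For each integer $M\ge M_0$ there is a linear map $g\mapsto\psi$ from $\mathcal X(V)$ to admissible polynomials of degree at most $2M$ such that*

$$
\|g-\mathcal Z\psi\|_{h'}\le e^{-M}\|g\|_h,\qquad \max_d\|\psi_d\|_{h'}\le M^M\|g\|_h
$$

*whenever $h_0/2\le h\le h_0$ and $h'=h-2M^{-\varepsilon}$.*

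*Proof.* See Appendix A.3. Interpolation in $n$ opens a spectral gap of length proportional to $M$, so integrating $M$ times gains about $M^{-M}$. Interpolation in $k$ opens a similar gap in the support and gains a second such factor. Differentiating back costs only about $M^{sM}$. ∎

**Theorem 4 (Co-Poisson expansion).** *There are $C,\kappa>0$ and linear maps $\Phi_d$, $d\ge0$, such that every $g\in\mathcal X(V)$ with $\|g\|_{h_0}<\infty$ satisfies*

$$
g=\sum_{d\ge0}\partial_t^dZ[\Phi_dg]\quad\text{in }L^2(\mathbb R),\qquad
\|\Phi_dg\|_{h_0/2}\le Ce^{-d^{1+\kappa}}\|g\|_{h_0}.
$$

*Each $\Phi_dg$ is supported in $V$, and $\int\Phi_0g\,dv/v=0$.*

*Proof.* See Appendix A.4. We apply Lemma 3 to successive residuals while $M$ grows polynomially. ∎

## 3 Neural-Network Specialization: Solutions Supported in a Window

Fix $0<a_0<a_1<\infty$, real numbers $u_0<u_1$, and the window

$$
W=\{(a,b):a_0<a<a_1,\ u_0<b/a<u_1\}.
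$$

A *closed subwindow* is a set $K=\{b/a\in I,\ \pi/(2a)\in V\}\subset W$, where $I$ and $V$ are nondegenerate compact intervals. The poles of its neurons, and the poles of their Fourier transforms, fill the sets

$$
\Pi(K)=I+iP_V,\qquad \widehat\Pi(K)=\{0\}\cup iQ_V.
$$

Put $\mathbb O_W=\{k\in\mathbb O:|k|a_1\le(|k|+2)a_0\}$. For $k\in\mathbb O_W$ the rectangle $I+ikV$ is a component of $\Pi(K)$. Let $\Gamma_k$ be a positively oriented contour around this component alone.

**Theorem 5 (Paley–Wiener theorem for windows).** *A function $f:\mathbb R\to\mathbb C$ equals $c+S[\gamma]$ for a constant $c$ and some $\gamma\in G_c^s(W)$ if and only if the following hold for some closed subwindow $K$ and some $\varrho>0$.*

- **(P1)** *$f$ extends holomorphically to $\mathbb C\setminus\Pi(K)$ and is a Gevrey symbol there, meaning that*
$$\|f\|_{K,\varrho}:=\sup_{j\ge0}\ \sup_{z\notin\Pi(K)}\frac{(1+|z|)^j|f^{(j)}(z)|}{\varrho^{\,j}j!^s}<\infty.$$
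- **(P2)** *The restriction of $\widehat f$ to $\mathbb R\setminus\{0\}$ extends holomorphically to $\mathbb C\setminus\widehat\Pi(K)$.*
- **(P3)** *For every $j\ge0$, the map $k\mapsto\oint_{\Gamma_k}z^jf(z)\,dz$ agrees on $\mathbb O_W$ with a polynomial of degree at most $j$.*

*On the normed space $\mathcal F_{K,\varrho}$ of these functions, $(c,\gamma)$ can be chosen linearly in $f$. The support of $\gamma$ then lies in a fixed compact set, and its Gevrey bounds are proportional to $\|f\|_{K,\varrho}$.*

*Proof.* See Appendix A.5. We write $f$ as a Cauchy integral $\mathcal C[g]$ and modify $g$ within the kernel of $\mathcal C$ until every slice $g(u,\cdot)$ satisfies Definition 1. Theorem 4 then makes both series in (5) converge. ∎

Condition (P3) is vacuous for $j\ge|\mathbb O_W|-1$, so it consists of finitely many linear relations. For wide windows it disappears, and (P2) becomes a decay condition.

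**Corollary 6 (Wide windows).** *Let $a_1>3a_0$. Then $f=c+S[\gamma]$ with $\gamma\in G_c^s(W)$ if and only if there are a compact interval $I\subset(u_0,u_1)$ and $a',a''\in(a_0,a_1)$ such that*

1. *$f$ extends to a holomorphic Gevrey symbol outside $\{\operatorname{Re}z\in I,\ |\operatorname{Im}z|\ge\pi/(2a'')\}$;*
2. *$f'(x)=O(e^{-2a'|x|})$ on $\mathbb R$.*

*Proof.* See Appendix A.6. ∎

Thus the height of the singularities determines the largest slope needed. Their horizontal extent determines the centers, and the decay rate determines the smallest slope.

## 4 Neural-Network Specialization: Finite Measures on a Box

A box contains arbitrarily small slopes. These can be used to cancel all poles of a neuron except one.

**Lemma 7 (A network with one pole).** *Let $r(x)=(x-i\pi/2)^{-1}$. For every $\varepsilon\in(0,1)$ there is a finite measure $\mu$ on $[0,1+\varepsilon]\times[-\varepsilon,\varepsilon]$ with $r=S[\mu]$.*

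*Proof.* See Appendix A.7. We split $r$ into dyadic scales and apply Theorem 5 to each. ∎

The poles of the neurons with $|a|\le A$ and $|b|\le B$ fill two truncated cones, whose complement is

$$
\Omega(A,B)=\Big\{u+it:\ |t|<\frac{\pi}{2A}\ \text{ or }\ |t|<\frac{\pi|u|}{2B}\Big\}.
$$

**Theorem 8 (Paley–Wiener theorem for boxes).** *Let $A,B>0$. A function $f:\mathbb R\to\mathbb C$ equals $S[\mu]$ for a finite measure with compact support in $(-A,A)\times(-B,B)$ if and only if, for some $0<A'<A$ and $0<B'<B$, it extends holomorphically to $\Omega(A',B')$ with*

$$
\iint_{\Omega(A',B')}\frac{|f'(u+it)|}{1+|u+it|}\,du\,dt<\infty. \tag{10}
$$

*Proof.* See Appendix A.8. After subtracting a network that follows $f$ at dyadic points, Cauchy's formula writes the remainder as a superposition of the functions $r(ax-b)$. ∎

In both theorems a real $f$ has a real solution, obtained by taking real parts.

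## 5 Examples of Sharp Thresholds

**Example 1 (All three window conditions matter).** Let $\varphi\in G_c^s((0,\infty))$ be nonnegative with support $[\alpha,\alpha']$, and put $f(x)=\int\operatorname{sech}(ax)\varphi(a)\,da$. Then $f$ is representable in $W$ if and only if

$$
u_0<0<u_1,\qquad a_1>\alpha',\qquad a_0<\alpha/2,\qquad a_1>3a_0.
$$

The singularity at $i\pi/(2\alpha')$ forces the first two conditions. The exponential decay rate $\alpha$ forces the third. If the fourth failed, then $\pm1\in\mathbb O_W$, and the total residues $\mp i\int\varphi\,da/a$ of the first poles would violate (P3) for $j=0$. Sufficiency follows from Corollary 6 and the identity

$$
z^jf^{(j)}(z)=\int\operatorname{sech}(az)\,(-\partial_a)^j[a^j\varphi(a)]\,da. \tag{11}
$$

**Example 2 (Slope and bias thresholds).** The function $\arctan x$ satisfies Theorem 8 if and only if $A>\pi/2$, whatever $B$ is. The functions $e^{-x^2}$ and $\operatorname{erf}x$ satisfy it if and only if $B>\pi/2$, whatever $A$ is. Indeed, $|e^{-z^2}|=e^{t^2-u^2}$, so (10) converges for $B'>\pi/2$ and diverges for $B'<\pi/2$.

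## 6 Further Developments: Products and Depth

The condition in Theorem 8 does not mention neurons, and nonlinear operations preserve it. Let $\mathcal N(A,B)$ be the class it describes, and let $\mathcal N$ be the union over all boxes.

**Corollary 9 (Algebra property and collapse of depth).**

1. *Each $\mathcal N(A,B)$ is closed under multiplication.*
2. *Let $f_1,\dots,f_n\in\mathcal N$, and let $\Psi$ be holomorphic near the closure of $\{(f_1(x),\dots,f_n(x)):x\in\mathbb R\}$. Then $\Psi(f_1,\dots,f_n)\in\mathcal N$.*
3. *Every finite feedforward tanh network with one input, of any depth, equals $S[\mu]$ on all of $\mathbb R$ for a compactly supported finite measure $\mu$.*

*Proof.* See Appendix A.9. ∎

## 7 Further Developments: Several Inputs

For $x\in\mathbb R^m$, define $S$ with the neurons $\tanh(\mathbf a\cdot x-b)$. Take $u_0=-u_1$ and put $W_m=\{(\mathbf a,b):(|\mathbf a|,b)\in W\}$.

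**Corollary 10 (Windows in $\mathbb R^m$).** *We have $f=c+S[\gamma]$ with $\gamma\in G_c^s(W_m)$ if and only if*

$$
f(x)=\int_{\mathbb S^{m-1}}f_\theta(\theta\cdot x)\,d\theta,\qquad f_{-\theta}(z)=f_\theta(-z),
$$

*for a Gevrey map $\theta\mapsto f_\theta$ of order $s$ into some $\mathcal F_{K,\varrho}$. The profiles are determined by $f$ up to constants, through*

$$
\widehat{f_\theta}(\omega)=\frac{|\omega|^{m-1}}{2(2\pi)^{m-1}}\widehat f(\omega\theta)\qquad(\omega\ne0).
$$

**Corollary 11 (Radial functions).** *Let $F$ be even and $m\ge1$. Then $F(|x|)=S[\mu]$ for a finite measure with compact support in $\{|\mathbf a|<A,\ |b|<B\}$ if and only if $F\in\mathcal N(A,B)$. In particular, $e^{-|x|^2}$ is representable if and only if $B>\pi/2$.*

*Proofs.* See Appendix A.10. ∎

## 8 Discussion

### 8.1 Regularity

The necessity part of Theorem 5 holds for every $s>1$. The restriction $s<2$ enters only through the factor $M^{(s-2)M}$ in Lemma 3. We have not proved sufficiency for $s\ge2$ or for merely smooth densities on a window. Theorem 8 has no such restriction.

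### 8.2 Scope

The theorems decide whether an exact representation exists. They do not give its least total variation, which may be large, so Corollary 9 says nothing about the efficiency of deep networks. That corollary is also proved only for one input. Since the logistic function is $\frac12+\frac12\tanh(z/2)$, all results transfer to it after rescaling.

## 9 Conclusion

Whether the tail of a ridgelet spectrum can be cancelled is decided by complex singularities. On a window, the obstructions to a Gevrey solution are the location and growth of the singularities of $f$, the singularities of $\widehat f$, and finitely many moments. On a box, a single integral over the pole-free region decides the question.

## Appendix A Proofs and Auxiliary Calculations

The proofs follow the order of the main text.

### A.1 Norms and Cutoffs

In A.1–A.4, $h\in[h_0/4,h_0]$ and constants may depend on $V,s,h_0$. Write $\Theta=t\partial_t$ and $U_k\phi(t)=|k|^{-1}\phi(t/k)$. Then $Z=\sum_{k\in\mathbb O}U_k$ and $\partial U_k=k^{-1}U_k\partial$.

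The Fourier transform, $U_k$, and $\phi\mapsto|y|^{-1}\phi(c/y)$ commute with $E$ up to sign. They therefore multiply $\|\cdot\|_h$ by $\sqrt{2\pi}$, $|k|^{-1/2}$, and $|c|^{-1/2}$, respectively. Leibniz's rule gives

$$
\|\chi g\|_h\le\|g\|_h\sum_j\frac{h^j}{j!^s}\sup_{\operatorname{supp}g}|\Theta^j\chi|.
$$

In particular,

$$
\|t^{-M}g\|_h\le(e^h/T)^M\|g\|_h\ \text{ if }g=0\text{ on }(-T,T),\qquad
\|v^{\pm d}\phi\|_h\le C^d\|\phi\|_h\ \text{ if }\operatorname{supp}\phi\subset V. \tag{12}
$$

For $0<\delta\le\min(1,h/2)$ and $l\ge1$,

$$
\|E^lg\|_{h-\delta}\le h^{-l}\sup_j\big[e^{-j\delta/h}(j+l)^{sl}\big]\|g\|_h\le(Cl/\delta)^{sl}\|g\|_h.
$$

Expanding $\partial^dt^d=\prod_{l=1}^d(E+l-\frac12)$, we obtain

$$
\|\partial^d(t^dg)\|_{h-\delta}\le(Cd/\delta)^{sd}\|g\|_h\qquad(d\ge1). \tag{13}
$$

We also use the standard fact that bounds of the form $C^{j+1}j!^s$ for $E^jg$ and for $t^jg^{(j)}$ are equivalent.

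**Cutoffs.** Let $J_1,J_2,\dots$ be either $V,3V,5V,\dots$ or $\pi/V,2\pi/V,\dots$. The interval between $\max J_l$ and $\min J_{l+1}$ is a gap or an overlap. Its logarithmic length is nonzero by irrationality and tends to $\log(v_1/v_0)$, so it is bounded below.

Let $\vartheta_l$ equal $1$ to the left of this interval and $0$ to its right. We take all $\vartheta_l$ to be dilates of one Gevrey step function of order less than $s$. Put $\vartheta_0=0$ and $\chi_l=\vartheta_l-\vartheta_{l-1}$. These multipliers are uniformly bounded for $\|\cdot\|_h$.

At a point of $\bigcup_{l'}J_{l'}$ to the right of $J_l$, both $\vartheta_l$ and $\vartheta_{l-1}$ vanish. At such a point to the left of $J_l$, both equal $1$. Hence, for $g$ supported in the union, $\chi_lg$ is supported in $J_l$, and $g-\sum_{l\le N}\chi_lg=(1-\vartheta_N)g$ vanishes to the left of $J_N$. We reflect the construction to the negative axis and index the cutoffs by $k$ or $n$.

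### A.2 Proof of Lemma 2

Let $\phi$ be smooth and supported in $V$, and put $\widetilde\phi(x)=\phi(1/x)/x$. Then

$$
Z\phi(t)=\frac1{|t|}\sum_{k\in\mathbb O,\ k>0}\widetilde\phi(k/|t|)
$$

is a Riemann sum for $c_\phi=\frac12\int\phi\,dv/v$. Its error is at most $C\|\phi'\|_{L^2}/|t|$, and is $O(|t|^{-l})$ for every $l$ by Poisson summation. Since $Z$ commutes with $\Theta$, the function $Z\phi-c_\phi$ is Schwartz.

Hence $\mathcal Z\psi$ is Schwartz and supported in $P_V$. The error bound, applied to each $E^j\psi_0$, gives the term $d=0$ of (8). For $d\ge1$, use $\partial^dZ\phi=\sum_kk^{-d}U_k\phi^{(d)}$ and $\sum_k|k|^{-3/2}<\infty$.

Poisson's formula $\sum_{k\in\mathbb O}e^{-ikvy}=\frac\pi v\sum_{n\in\mathbb Z}(-1)^n\delta(y-n\pi/v)$ gives

$$
\widehat{Z\phi}=2\pi c_\phi\,\delta_0+\frac\pi{|y|}\sum_{n\ne0}(-1)^n\phi(n\pi/y),
$$

and (6) follows. On $kV$ with $k\in\mathbb O_V$ only $U_k$ contributes, and integration by parts gives (7). Formulas (6) and (7) show that $\mathcal Z\psi\in\mathcal X(V)$.

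If $d\ge j+1$, the integral in (9) equals $(-1)^jj!\,\big[\partial^{d-j-1}Z[v^d\phi]\big]_0^\infty$, which gives the stated values. If $\int v^j\phi\,dv=0$, then $\phi=(\Theta+j+1)\eta$ with $\eta$ smooth and supported in $V$. Since $\mathcal Z$ commutes with $\Theta$, the integrand is the derivative of $t^{j+1}\mathcal Z[\eta X^d]$, and the integral vanishes. ∎

### A.3 Proof of Lemma 3

Let $0<\varepsilon<\min(s-1,\frac14)$, $N=\lceil\varepsilon M\rceil$, and $\delta=M^{-\varepsilon}$, with $M$ large. Write $x\preceq y$ for

$$
x\le C^MM^{C_0\varepsilon M}y,
$$

where $C$ may depend on $\varepsilon$ but $C_0$ is absolute. We may assume $\|g\|_h=1$. Say that a function *has the gap* if its Fourier transform vanishes for $|y|<N\pi/v_1$.

**Step 1: opening the spectral gap.** For $0<|n|\le N$, define $\eta_n$, supported in $V$, by

$$
\frac\pi{|y|}(-1)^n\eta_n(n\pi/y)=\chi_n(y)\widehat g(y).
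$$

Then $\|\eta_n\|_h\le C\sqrt N$. Let $\ell_n$ be the Lagrange basis polynomials for the nodes $-N,\dots,N$. They have degree $2N$ and coefficients at most $(N+1)^{2N}$. Put

$$
\psi^{(1)}=\sum_{0<|n|\le N}\eta_n(v)\,\ell_n\big(X/(i\pi)\big).
$$

Its constant term vanishes, so it is admissible. By (6), $g_1=g-\mathcal Z\psi^{(1)}\in\mathcal X(V)$ has the gap. By (8), and (13) with $d\le2N$, we have $\|g_1\|_{h-\delta}\preceq1$.

**Step 2: removing $M$ moments while keeping the gap.** We first bound the moments of any Schwartz function $F$ that has the gap. Let $\widehat{F_l}=(iy)^{-l}\widehat F$. Cauchy–Schwarz gives $\|F_{l+1}\|_\infty\le C(C/N)^l\|F\|_{L^2}$. Integration by parts yields, for $j<M$ and $t_*$ in a fixed bounded set,

$$
\Big|\int_{t_*}^\infty t^jF\,dt\Big|\le\sum_{l\le j}M^l|t_*|^{j-l}|F_{l+1}(t_*)|\preceq\|F\|_{L^2}. \tag{14}
$$

Next we construct bumps dual to the monomials. Fix a nonzero $\beta\ge0$, supported in $V$ and Gevrey of order $1+\varepsilon$. The coefficients of a polynomial of degree at most $M$ are bounded by $C^M$ times its $L^2$ norm on a fixed interval, as one sees from its Legendre expansion. The Gram matrix of $1,v,\dots,v^M$ in $L^2(\beta\,dv)$ therefore has an inverse of norm at most $C^M$. Hence there are polynomials $q_j$ of degree at most $M$, with coefficients at most $C^M$, such that $\beta_j=v\beta q_j$ satisfies

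$$
\int v^l\beta_j\,dv=\delta_{lj}\qquad(-1\le l<M,\ 0\le j<M).
$$

For $d\le2M$, Cauchy's estimates for $v^{d+1}q_j$ give $|(v^d\beta_j)^{(l)}|\le C^{M+l}l!^{1+\varepsilon}$ for all $l$. Since $1+\varepsilon<s$, (8) gives $\|\mathcal Z[\beta_jX^d]\|_h\le C^Md!^{1+\varepsilon}$. In particular,

$$
\frac1{j!}\|\mathcal Z[\beta_jX^d]\|_h\preceq1\qquad(d\le j+1+2N). \tag{15}
$$

Put $R(X)=\prod_{n=1}^N\big(1+X^2/(n\pi)^2\big)$. On the unit disc both $R$ and $1/R$ are bounded independently of $N$, and so are their Taylor coefficients. By (6), $\mathcal Z\psi$ has the gap whenever $R$ divides $\psi$.

For $j<M$, let $\sum_lm_{jl}k^l$ be the polynomial of least degree interpolating $\int_{kV}t^jg_1\,dt$ on $\mathbb O_V$. It is zero if $\mathbb O_V$ is empty. Only $l<|\mathbb O_V|$ occurs, and $l\le j$ by Definition 1. By (14), $|m_{jl}|\preceq1$. Set

$$
p_j(X)=\frac1{j!}\sum_l(-1)^{j-l}\,l!\,m_{jl}X^{j-l}.
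$$

Let $\widetilde p_j$ be $R$ times the Taylor polynomial of degree $j$ of $p_j/R$. Then $\widetilde p_j\equiv p_j\pmod{X^{j+1}}$, its degree is at most $j+2N$, and its coefficients are $\preceq1/j!$.

Put $\psi^{(2)}=\sum_{j<M}\beta_j\widetilde p_j$ and $g_2=g_1-\mathcal Z\psi^{(2)}$. Then $g_2$ has the gap, and $\|g_2\|_{h-\delta}\preceq1$ by (15). By (7), its moments of order less than $M$ vanish on each $kV$ with $k\in\mathbb O_V$.

Finally put

$$
\psi^{(3)}=\sum_{j<M}\frac{2(-1)^j}{j!}\Big(\int_0^\infty t^jg_2\,dt\Big)\beta_j\,X^{j+1}R(X),\qquad g_3=g_2-\mathcal Z\psi^{(3)}.
$$

Again $g_3$ has the gap, and $\|g_3\|_{h-\delta}\preceq1$ by (14) and (15). By (7), the moments just removed remain zero. By (9), $\int_0^\infty t^jg_3\,dt=0$ for $j<M$.

**Step 3: opening the gap in the support.** Define

$$
G(t)=\int_{-\infty}^t\frac{(t-t')^{M-1}}{(M-1)!}\,g_3(t')\,dt',\qquad\text{so that}\qquad\widehat G=(iy)^{-M}\widehat g_3.
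$$

Because $g_3$ has the gap, all its moments over $\mathbb R$ vanish, and (12) applied to $\widehat g_3$ gives

$$
\|G\|_{h-\delta}\preceq M^{-M}. \tag{16}
$$

If $t\notin P_V$, the part of $P_V$ between $0$ and $t$ is a union of intervals $kV$ with $k\in\mathbb O_V$. Step 2 therefore gives $G(t)=0$, so $G$ is supported in $P_V$.

For odd $k$ with $|k|<2N$, write $\chi_kG=U_kG_k$ with $G_k$ supported in $V$. Let $H(v,k)=\sum_{l<2N}H_l(v)k^l$ be the polynomial in $k$ that interpolates the $G_k$ at these $2N$ nodes. As in Step 1, $\|H_l\|_{h-\delta}\preceq M^{-M}$. Put

$$
\psi^{(4)}=\sum_{l<2N}v^{l-M}H_l^{(l)}(v)\,X^{M-l}.
$$

From $\partial^{M-l}U_kH_l^{(l)}=k^l\partial^MU_kH_l$ we get $\mathcal Z\psi^{(4)}=\partial^M\sum_{k\in\mathbb O}U_kH(\cdot,k)$. Hence $g_3-\mathcal Z\psi^{(4)}=\partial^M\widetilde G$, where

$$
\widetilde G=\Big(1-\sum_{|k|<2N}\chi_k\Big)G-\sum_{|k|>2N}U_kH(\cdot,k).
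$$

The first term vanishes for $|t|<Nv_0$, and the $k$th term of the last sum vanishes for $|t|<|k|v_0$. By (12) and (16),

$$
\|t^{-M}\widetilde G\|_{h-\delta}\preceq M^{-M}\Big(N^{-M}+\sum_{|k|>2N}|k|^{2N-M}\Big)\preceq M^{-2M}.
$$

Now (13) with $d=M$ gives

$$
\|g_3-\mathcal Z\psi^{(4)}\|_{h-2\delta}\preceq M^{(s-2)M}.
$$

Take $\psi=\psi^{(1)}+\dots+\psi^{(4)}$. It depends linearly on $g$ and has degree at most $2M$. The estimates above, with (12) and (13) for $\psi^{(4)}$, give $\|\psi_d\|_{h-2\delta}\preceq1$. Fix $\varepsilon$ so small that $C_0\varepsilon<2-s$. Both assertions then hold for large $M$. ∎

### A.4 Proof of Theorem 4

Choose an integer $p>1/\varepsilon$ and put $M_l=M_0+l^p$ for $l\ge0$. Increase $M_0$ until $\sum_l2M_l^{-\varepsilon}\le h_0/2$. Let $g_0=g$, with $\|g\|_{h_0}=1$. Apply Lemma 3 with $M=M_l$ to $g_l$, call the result $\psi^{[l]}$, and set $g_{l+1}=g_l-\mathcal Z\psi^{[l]}$.

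All indices $h$ stay above $h_0/2$. Since $M_l\log M_l=o(l^{p+1})$, there is $c>0$ with

$$
\|g_l\|_{h_0/2}\le e^{-(M_0+\dots+M_{l-1})},\qquad \|v^d\psi^{[l]}_d\|_{h_0/2}\le Ce^{-cl^{p+1}}.
$$

Moreover, $\psi_d^{[l]}=0$ unless $d\le2M_l$. Thus $\Phi_dg=\sum_lv^d\psi_d^{[l]}$ satisfies the stated bound for any $0<\kappa<1/p$.

By (8) and (13), applying $\partial^dZ$ at stage $l$ costs at most a factor $e^{O(M_l\log M_l)}$. The double series $\sum_{l,d}\partial^dZ[v^d\psi_d^{[l]}]$ therefore converges absolutely in $L^2$, and its sum is $g$. ∎

### A.5 Proof of Theorem 5

**Necessity.** Choose $K$ with $\operatorname{supp}\gamma$ in its interior. For $z\notin\Pi(K)$ and $(a,b)\in\operatorname{supp}\gamma$, the point $az-b$ stays a fixed distance from the poles of $\tanh$. Hence the neurons are uniformly bounded there. For $f=S[\gamma]$, integration by parts gives

$$
f^{(j)}=S[a^j\partial_b^j\gamma],\qquad z^jf^{(j)}=S[(-\partial_a)^j(a^j\gamma)],
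$$

which proves (P1). Conditions (P2) and (P3) follow from

$$
\widehat f(\xi)=-i\pi\iint\frac{\gamma(a,b)\,e^{-ib\xi/a}}{a\sinh(\pi\xi/2a)}\,da\,db\quad(\xi\ne0),\qquad
\oint_{\Gamma_k}z^jf\,dz=2\pi i\iint\frac{\gamma(a,b)}a\Big(\frac{b+ik\pi/2}a\Big)^jda\,db.
$$

**Sufficiency.** Choose a closed subwindow, with intervals $I_1$ and $V_1$, that contains $K$ in its interior. We arrange that the endpoints of $V_1$ have irrational ratio and that $\mathbb O_{V_1}=\mathbb O_W$. Every step below is linear in $f$, with bounds proportional to $\|f\|_{K,\varrho}$.

*Step 1: the spectrum on vertical lines.* Fix $u>\max I$. Put $F(t)=f(u+it)$ and $L(p)=\int_0^\infty f(u+x)e^{-px}dx$ for $\operatorname{Re}p>0$. Since $f$ is bounded on the half-plane, rotating the ray continues $L$ to $\mathbb C\setminus(-\infty,0]$, with

$$
L(p)=i\int_0^\infty F(t)e^{-ipt}dt\quad(\operatorname{Im}p<0),\qquad L(p)=-i\int_{-\infty}^0F(t)e^{-ipt}dt\quad(\operatorname{Im}p>0).
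$$

Thus $L(y-i0)-L(y+i0)=i\widehat F(y)$ as distributions. Likewise, the Laplace transform of the left tail of $f$ continues to $\mathbb C\setminus[0,\infty)$.

For real $\xi\neq0$ and $p=i\xi$, the value $\widehat f(\xi)$ is the sum of $e^{-up}L(p)$, the left-tail term, and an entire function. By (P2), $L$ has no jump at negative $y\notin Q_V$. Hence $\operatorname{supp}\widehat F\subset\{0\}\cup Q_V$.

Because $F$ is bounded, the part at $0$ corresponds to a constant $c_+$. Any tempered distribution whose spectrum lies in $Q_V$ and whose derivative is in $L^2$ satisfies

$$
\|F_*\|_{L^2}\le C\|F_*'\|_{L^2}. \tag{17}
$$

So $F-c_+\in L^2$ by (P1). Since $f'(z)=O(1/|z|)$, the constant $c_+$ does not depend on $u$. The lines $u<\min I$ give a constant $c_-$ in the same way.

A network supported in the interior of $K$ has $c_\pm=\pm\iint\gamma$, by the exponential series for $\tanh$. Subtracting a constant and a multiple of one such network, we may assume $c_\pm=0$. Applying (17) to $t^jf^{(l+j)}(u+it)$ then gives

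$$
\|\partial_u^lE^jf(u+i\,\cdot)\|_{L^2}\le C^{l+j+1}l!^sj!^s\qquad(u\notin I). \tag{18}
$$

Since $\widehat F$ vanishes near $0$ and $y\widehat F{}'\in L^2$, we also have $tF\in L^2$. Hence $F\in L^1$, uniformly in $u$.

*Step 2: the Cauchy integral.* Put $D=\partial_u+i\partial_t$. Let $\mathcal Y$ be the space of smooth functions $g(u,t)$ supported in $I_1\times P_{V_1}$ that satisfy the bounds (18) for all $u$. With hats denoting the transform in $t$, define

$$
\Lambda g(y)=\int e^{-uy}\,\widehat g(u,y)\,du.
$$

For $\eta\in\mathcal Y$ we have $D\eta\in\mathcal Y$ and $\widehat{D\eta}=(\partial_u-y)\widehat\eta$. Hence $\Lambda D\eta=0$. Integration by parts gives $\mathcal C[D\eta]=0$ on $\mathbb R$.

Take Gevrey cutoffs $\alpha(u)$ and $\beta(t)$, equal to $1$ near $I$ and $P_V$ and supported in the interiors of $I_1$ and $P_{V_1}$. Put

$$
\widetilde f=(1-\alpha\beta)f,\qquad g=D\widetilde f=-f\,(\alpha'\beta+i\alpha\beta'),
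$$

both understood as zero on $\Pi(K)$. The term containing $\beta'$ has compact support, and (18) controls the other. Thus $g\in\mathcal Y\cap L^1\cap L^\infty$.

The function $1/(2\pi z)$ is a fundamental solution of $D$. So $\widetilde f-\mathcal C[g]$ is bounded and entire, and $f=c+\mathcal C[g]$ on $\mathbb R$ for a constant $c$.

Integrating $\widehat g=(\partial_u-y)\widehat{\widetilde f}$ between two vertical lines outside $I_1$ and using Step 1 shows that

$$
\operatorname{supp}\Lambda g\subset Q_V. \tag{19}
$$

For $k\in\mathbb O_W$, let $g_k$ be the part of $g$ in $I_1\times kV_1$. Stokes' theorem gives

$$
\Lambda g_k(y)=\frac1i\sum_{j\ge0}\frac{(-y)^j}{j!}\oint_{\Gamma_k}z^jf(z)\,dz. \tag{20}
$$

*Step 3: imposing the conditions on every slice.* Fix a Gevrey function $\omega$ supported in $I_1$ with integral $1$, and put

$$
J[g](u,y)=e^{uy}\int_{-\infty}^u\big[e^{-u'y}\,\widehat g(u',y)-\omega(u')\Lambda g(y)\big]\,du'.
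$$

This vanishes for $u\notin I_1$ and satisfies

$$
\widehat g-(\partial_u-y)J[g]=\omega(u)\,e^{uy}\Lambda g(y). \tag{21}
$$

Let $q=|\mathbb O_W|$. Using Gevrey bumps in $kV_1$ dual to $1,t,\dots,t^{q-1}$, choose $\eta_k\in\mathcal Y$, supported in $I_1\times kV_1$, with $\widehat\eta_k=J[g_k]+O(y^q)$ at $y=0$. By (21), the transform of $g_k-D\eta_k$ is $\omega(u)e^{uy}\Lambda g_k(y)+O(y^q)$.

By (20) and (P3), the coefficient of $y^j$ is a polynomial in $k$ of degree at most $j$, for each $j<q$. The moment condition is vacuous for larger $j$. Replace $g$ by $g-\sum_kD\eta_k$. Every slice now satisfies part 2 of Definition 1, while $\mathcal C[g]$ and $\Lambda g$ are unchanged.

Next choose $T$ so that $(-T,T)$ contains the complements of $P_{V_1}$ and $Q_{V_1}$ and all $kV_1$ with $k\in\mathbb O_W$. Let $0\le\varphi\le1$ be a compactly supported Gevrey function equal to $1$ on $[-T,T]$. Let $\mathsf P$ be multiplication by $\varphi(t)$, and let $\mathsf Q$ be the Fourier multiplier $\varphi(y)$.

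The operator $\mathsf{QP}$ is compact on $L^2$, and no nonzero function has both compact support and compact spectrum. Hence $\|\mathsf{QP}\|<1$, as in Landau and Pollak (1961). For each $u$ we can therefore solve

$$
\widehat w=\varphi\cdot\big(J[g]+\widehat{\mathsf Pw}\big)
$$

by a Neumann series, with the same Gevrey dependence on $u$. The function $\widehat{\mathsf Pw}$ is entire, with local bounds controlled by $\|w\|_{L^2}$. So the right-hand side satisfies the bounds (18), and so does $w$.

Put $\eta=(1-\varphi(t))w\in\mathcal Y$. It vanishes for $|t|\le T$, and $\widehat\eta=J[g]$ for $|y|\le T$. Replace $g$ by $g-D\eta$. The moment conditions are unaffected. By (19) and (21), every slice now has spectrum in $Q_{V_1}$.

Each slice is Schwartz, because it and its transform vanish near $0$ and all $E^jg$ lie in $L^2$. Thus $g(u,\cdot)\in\mathcal X(V_1)$. For small $h_0$,

$$
\|\partial_u^lg(u,\cdot)\|_{h_0}\le C^{l+1}l!^s.
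$$

*Step 4: summation.* Put $\phi_d(u,\cdot)=\Phi_d[g(u,\cdot)]$. By Theorem 4,

$$
\|\partial_u^{l+d}\phi_d(u,\cdot)\|_{h_0/2}\le C^{l+d+1}\,l!^s\,d!^s\,e^{-d^{1+\kappa}}.
$$

Hence $\nu=\sum_d(i\partial_u)^d\phi_d$ converges to a Gevrey function of order $s$ supported in $I_1\times V_1$.

For real $x$, the Cauchy kernel is square integrable on $I_1\times P_{V_1}$, so $\mathcal C$ can be applied termwise to the expansion of $g$. The kernel satisfies $\partial_t=i\partial_u$. Integration by parts and (2) therefore give

$$
\mathcal C[\partial_t^dZ\phi_d](x)=\iint\frac{(i\partial_u)^d\phi_d(u,v)}{4v}\tanh\frac{\pi(x-u)}{2v}\,du\,dv.
$$

For $d\ge1$ the differentiated series (2) converges absolutely. For $d=0$, the function $Z\phi_0$ is even in $t$, so the kernel may be replaced by its even part, which is $O(t^{-2})$. Summing over $d$ gives $f=c+S[\gamma]$, with $\gamma\in G_c^s(W)$ defined by (3). ∎

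### A.6 Proof of Corollary 6

Necessity follows from (P1) and the decay of $\operatorname{sech}^2$. For sufficiency, decrease $a'$ and increase $a''$ until $a''>3a'$. Let $K$ have slopes $[a',a'']$ and centers $I$, enlarged slightly if $I$ is a point. Then $\mathbb O_W$ is empty, $\Pi(K)$ consists of the two half-strips, and $\widehat\Pi(K)=\{0\}\cup\{iy:|y|\ge2a'\}$.

The ray rotation in Step 1 of A.5 uses only (P1), and it continues $\widehat f$ to both half-planes $\pm\operatorname{Re}\xi>0$. The decay of $f'$ continues $\xi\widehat f(\xi)$ to $|\operatorname{Im}\xi|<2a'$. Together these give (P2). ∎

### A.7 Proof of Lemma 7

Take the window and closed subwindow

$$
W=\{\tfrac1{100}<a<1+\varepsilon,\ |b/a|<\tfrac\varepsilon2\},\qquad K=\{\tfrac1{50}\le a\le1+\tfrac\varepsilon2,\ |b/a|\le\tfrac\varepsilon4\}.
$$

Let $\Xi(z)=\int\operatorname{sech}^2(az)\varphi(a)\,da$, where $\varphi\in G_c^s((\frac18,\frac14))$ is nonnegative with integral $1$. As in (11), $\Xi(z)$ and $\Xi(z/2)$ satisfy (P1). They are holomorphic for $|z|<2\pi$, and they and their derivatives are $O(e^{-|x|/8})$ on $\mathbb R$.

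Put $\zeta_l=2^{-l}i\pi/2$, so that $\Xi(\zeta_l)\ge1$. Since $\Xi(2^{-l}x)/\Xi(\zeta_l)\to1$, telescoping gives

$$
r(x)=\frac{r(x)\,\Xi(x)}{\Xi(\zeta_0)}+\sum_{l\ge0}2^{-l}F_l(2^{-l}x),\qquad
F_l(w)=\frac1{w-\zeta_l}\Big[\frac{\Xi(w/2)}{\Xi(\zeta_l/2)}-\frac{\Xi(w)}{\Xi(\zeta_l)}\Big].
$$

The singularity of $F_l$ at $\zeta_l$ is removable. The maximum principle on $|w|\le5$ and Cauchy's estimates give (P1) for $|w|\le4$, uniformly in $l$. Leibniz's rule gives it for $|w|\ge4$.

By A.6, the $F_l$ form a bounded set in some $\mathcal F_{K,\varrho}$. The first term lies in this space too, because $i\pi/2$ is interior to $\Pi(K)$. Theorem 5 represents all these functions by densities on $W$ with uniformly bounded $L^1$ norms. No additive constant occurs, since the functions vanish at $\pm\infty$. Multiplying the slopes by $2^{-l}$ and summing with the weights $2^{-l}$ gives $\mu$. ∎

### A.8 Proof of Theorem 8

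**Necessity.** Let $\operatorname{supp}\mu\subset[-A_0,A_0]\times[-B_0,B_0]$, with $A_0<A'<A$ and $B_0<B'<B$. For $z\in\Omega(A',B')$, the point $w=az$ lies in $\Omega^*=\Omega(A'/A_0,B')$. This set has positive distance from $\{|\operatorname{Re}w|\le B_0,\ |\operatorname{Im}w|\ge\pi/2\}$. Hence $\tanh(w-b)$ is bounded on it and $|\operatorname{sech}^2(w-b)|\le Ce^{-c|w|}$.

After substituting $w=az$, the integral (10) for one neuron is at most $C\iint_{\mathbb C}e^{-c|w|}|w|^{-1}$, uniformly in $(a,b)$. Integrating against $|\mu|$ proves (10).

**Sufficiency.** Choose $A'<A''<A$ and $B'<B''<B$, and put $\Omega=\Omega(A'',B'')$. Each $z\in\overline\Omega$ is the center of a disc of radius $c(1+|z|)$ inside $\Omega(A',B')$. Let $\Omega_l=\{z\in\overline\Omega:2^l\le1+|z|\le2^{l+1}\}$. The mean value inequality and (10) give

$$
\sum_{l\ge0}m_l<\infty,\qquad m_l=2^l\sup_{\Omega_l}|f'|. \tag{22}
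$$

Fix $0<a<A'$ and $0<b<B'$, and choose $\lambda$ so that

$$
\tau(z)=\tfrac12\big[1+\lambda\tanh(az-b)+(1-\lambda)\tanh(az+b)\big]
$$

vanishes at $0$. On $\overline\Omega$ we have $|\tau(z)|\le C\min(1,|z|)$. For $\operatorname{Re}z\ge0$ we also have $|\tau(z)-1|+|\tau(-z)|\le C/(1+|z|)$.

Put $x_l=2^l-1$ and $c_l^\pm=f(\pm x_{l+1})-f(\pm x_l)$, so that $|c_l^\pm|\le m_l$. Define

$$
f_0(z)=f(0)+\sum_{l\ge0}\big[c_l^+\tau(2^{-l}z)+c_l^-\tau(-2^{-l}z)\big].
$$

Constants are neurons with slope zero, so $f_0$ is a network of the required kind.

A point $z\in\Omega_l$ with $\pm\operatorname{Re}z\ge0$ is joined to $\pm x_l$ within $\Omega_l$ by a circular arc and a real segment. Hence $f(z)=f(0)+\sum_{l'<l}c^\pm_{l'}+O(m_l)$, and

$$
\sup_{\Omega_l}|f-f_0|\le C\sum_{l'\ge0}2^{-|l-l'|}m_{l'}.
$$

The right-hand side is summable in $l$. Cauchy's formula therefore gives, for real $x$,

$$
(f-f_0)(x)=\frac1{2\pi i}\int_{\partial\Omega}\frac{(f-f_0)(\zeta)}{\zeta-x}\,d\zeta,\qquad \int_{\partial\Omega}|f-f_0|\,\frac{|d\zeta|}{|\zeta|}<\infty.
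$$

Each $\zeta\in\partial\Omega$ equals $(b_\zeta+i\pi/2)/a_\zeta$, with $|a_\zeta|\le\min(A'',C/|\zeta|)$ and $|b_\zeta|\le B''$. Thus $(x-\zeta)^{-1}=a_\zeta\,r(a_\zeta x-b_\zeta)$. Substituting Lemma 7 produces a finite measure with slopes at most $(1+\varepsilon)A''$ and biases at most $(1+\varepsilon)B''+\varepsilon$ in absolute value. For small $\varepsilon$ these bounds are less than $A$ and $B$. ∎

### A.9 Proof of Corollary 9

By (22), a function in $\mathcal N(A,B)$ is bounded, and satisfies $|f'(z)|\le C/(1+|z|)$, on a domain $\Omega(A'',B'')$ with $A''<A$ and $B''<B$. The product rule then gives (10) for a product, proving part 1.

On $\Omega(L,L)$ we have $|t|\le\frac{\pi}{2L}\max(1,|u|)$. Hence $|f_j(u+it)-f_j(u)|\le C/L$ for large $L$. The vector $(f_1,\dots,f_n)$ then stays in a compact subset of the domain of $\Psi$, and the chain rule gives (10). This proves part 2.

Part 3 follows by induction on the layers. The first-layer neurons belong to $\mathcal N$, and each later neuron is $\tanh$ of a bounded real element of $\mathcal N$. ∎

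### A.10 Proofs of Corollaries 10 and 11

For Corollary 10, we may replace $\gamma$ by its odd part under $(\mathbf a,b)\mapsto(-\mathbf a,-b)$. Polar coordinates give the profiles

$$
f_\theta(z)=\frac{c}{|\mathbb S^{m-1}|}+\int_0^\infty\!\!\int_{\mathbb R}\gamma(a\theta,b)\,a^{m-1}\tanh(az-b)\,db\,da.
$$

They have the stated symmetry. The necessity estimates of A.5, applied to the derivatives in $\theta$, give the Gevrey dependence.

Conversely, apply the bounded linear solution map of Theorem 5 to $f_\theta$, obtaining $(c_\theta,\gamma_\theta)$. Put $\gamma(a\theta,b)=a^{1-m}\gamma_\theta(a,b)$ and $c=\int c_\theta\,d\theta$. The formula for $\widehat{f_\theta}$ follows by testing against a function whose spectrum is compact and avoids the origin, and passing to polar coordinates.

For Corollary 11, necessity follows by restricting to a line through the origin. For sufficiency we may assume that $m$ is odd, since a representation in dimension $m+1$ restricts to one in dimension $m$. Put

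$$
F_0=\prod_{l=1}^{(m-1)/2}\frac{z\partial_z+2l-1}{2l-1}\,F.
$$

By (22) and Cauchy's estimates, $F_0\in\mathcal N(A,B)$. The mean of $(\theta\cdot x)^{2j}$ over the unit sphere is

$$
|x|^{2j}\prod_{l=1}^{(m-1)/2}\frac{2l-1}{2j+2l-1}.
$$

Hence the spherical mean of $F_0(\theta\cdot x)$ and $F(|x|)$ have the same Taylor series. Both are real analytic, so they coincide. Averaging the network for $F_0$ over $\theta$ gives $\mu$. The last assertion follows from Example 2. ∎
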